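# When the Equivalence of Ridge and Principal Component Regression Implies a Factor Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression and regression on $r$ principal components agree asymptotically when the ratio $d_{r+1}/d_r$ of the population eigenvalues of the predictors vanishes. It is asked whether their common forecast then has a limit in the dimension $n$, and whether this limit comes from a factor model. Three results are obtained, which extend the Chamberlain–Rothschild representation theorem to unbounded $d_{r+1}$. First, a bound $d_{r+1}\le\phi(d_r)$ guarantees a limit if and only if $\int^\infty\phi(u)^{1/2}u^{-3/2}du<\infty$. Otherwise both forecasts can tend to zero for every target. Second, no rate is needed if the ratio vanishes in every ordering of the predictors. The proof uses the solution of the Kadison–Singer problem. Third, the growth rates $n$, $n^{1-\delta}$ and $n^{1-\alpha}$ for $d_1$, $d_r$ and $d_{r+1}$ force a factor model if and only if $r\le2$ or $1-\alpha<(1-\delta)^2$.

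*Keywords:* Factor models; Ridge regression; Principal components; Representation theory; Weak factors

## 1. Introduction

This paper studies a converse of the equivalence between ridge and principal component (PC) regression. A factor structure in the predictors is known to make the two methods agree in large dimension. We ask whether their agreement implies that there are factors.

Consistency of ridge under a factor model is due to De Mol et al. (2008). Boot and Keijsers (2025) compare ridge and PC under the weaker loadings of Bai and Ng (2023). All these papers postulate the factors. De Mol et al. (2024) start instead from two clusters of population eigenvalues, both of which may diverge, and compare the two estimators with the forecast $X_t'\beta_1$ based on the first cluster. They interpret this forecast as driven by a common component. However, it changes whenever a predictor is added, and they identify its limit only after assuming a factor model.

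Passing from eigenvalues to factors is the role of a representation theorem. Chamberlain and Rothschild (1983) prove that factors exist if the $r$-th eigenvalue diverges and the next one is *bounded*. Forni and Lippi (2001) give the dynamic counterpart. The recent versions of Barigozzi and Hallin (2026, Proposition 1) and Gersing et al. (2026, Theorem 2) retain the boundedness condition. We know of no representation theorem for a diverging second cluster.

We determine how fast the second cluster may grow. If the leading eigenvalues are of order $n$, a second cluster of order $n/(\log n)^{2+\epsilon}$ guarantees that factors exist, while one of order $n/(\log n)^2$ does not. Beyond this threshold, even the complete spectrum may be uninformative. We construct two panels which, for every $n$, have the same eigenvalues and span the same space. One has strong factors. In the other, the ridge and PC forecasts of every target tend to zero.

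We then show what the eigenvalues miss. When the leading eigenvalues are of the same order, factors exist exactly when the gap survives a downweighting of the predictors that come last. By the theorem of Marcus et al. (2015), a downweighting can be imitated by a reordering. Consequently, a gap in every ordering yields a limit, however slowly the gap opens. This bears on the view of Barigozzi and Hallin (2026) that assumptions on a panel should not depend on its ordering.

Finally, we settle the case of the power rates of De Mol et al. (2024). The limit always exists, which supports their interpretation. With one or two leading eigenvalues, their assumption is a factor model for the predictors. With three or more, it is strictly more general exactly when $1-\alpha\ge(1-\delta)^2$.

### Notations

Zero-mean random variables with finite variance form a Hilbert space with $\langle u,v\rangle=E(uv)$. The operator $u\otimes u$ maps $v$ to $\langle u,v\rangle u$. Operators carry the spectral norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$, and $A\le B$ means that $B-A$ is positive semidefinite. Projections are orthogonal, and $Q^\perp=I-Q$.

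The integer $r\ge1$ is fixed. For $A\ge0$ of finite rank, $d_j(A)$ is the $j$-th largest eigenvalue and $\rho(A)=d_{r+1}(A)/d_r(A)$. The projection on the first $r$ eigenvectors is $P(A)$, with ties broken arbitrarily. The symbols $O$, $o$, $\Theta$ and $O_p$ have their usual meaning.

## 2. General Setting

We consider an infinite collection of predictors, called a panel, of which the first $n$ form the vector $X_t$. The following assumption is maintained throughout.

**Assumption 1.** The series $x_{it}$, $i\ge1$, and the target $y_{t+h}$ have zero mean and are jointly second-order stationary. Each $x_{it}$ has unit variance, and $Var(y_{t+h})\le1$.

Until Section 7 we fix $t$ and write $x_i$ and $y$. The linear combinations formed below have coefficients independent of $t$, so they define stationary series. In the examples, orthonormal variables are taken to be independent Gaussian white noises.

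For a finite set $\mathcal S$ of indices, put
$$K_{\mathcal S}=\sum_{i\in\mathcal S}x_i\otimes x_i,\qquad K_n=K_{\{1,\dots,n\}}.$$
We abbreviate $d_j(n)=d_j(K_n)$, $\rho_n=\rho(K_n)$ and $P_n=P(K_n)$.

Let $Z_na=\sum_{i\le n}a_ix_i$. Then $K_n=Z_nZ_n^*$, whereas the population covariances are $\Sigma_{XX}=Z_n^*Z_n$ and $\Sigma_{Xy}=Z_n^*y$. Thus the $d_j(n)$ are the eigenvalues of $\Sigma_{XX}$, and $P_n$ projects on the first $r$ principal components. The population PC and ridge forecasts are
$$X_t'\beta_1=P_ny,\qquad X_t'\beta_\lambda=K_n(K_n+\lambda I)^{-1}y,$$
where $\beta_\lambda=(\Sigma_{XX}+\lambda I)^{-1}\Sigma_{Xy}$.

**Lemma 1.** *If $d_r(n)>0$, then*
$$\|K_n(K_n+\lambda I)^{-1}-P_n\|=\max\left\{\frac{\lambda}{d_r(n)+\lambda},\ \frac{d_{r+1}(n)}{d_{r+1}(n)+\lambda}\right\},$$
*and the infimum over $\lambda>0$ is $\sqrt{\rho_n}/(1+\sqrt{\rho_n})$.*

**Proof.** Diagonalize $K_n$. The first term increases with $\lambda$, the second decreases, and they meet at $\lambda^2=d_r(n)d_{r+1}(n)$. □

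Hence ridge can be tuned to match PC, uniformly over targets, exactly when $\rho_n\to0$.

Any projection $Q$ of rank $r$ gives a decomposition
$$X_t=\Lambda_nF_t+\xi_t,\qquad E(F_tF_t')=I,\qquad E(F_t\xi_t')=0,$$
where $F_t$ is an orthonormal basis of the range of $Q$ and $\xi_i=Q^\perp x_i$. Then $\Lambda_n'\Lambda_n$ is the matrix of $QK_nQ$ in this basis. The covariance matrix $\Psi_n$ of $\xi_t$ satisfies $\|\Psi_n\|=\|Q^\perp K_nQ^\perp\|$.

**Definition.** The panel has

- a *gap* if $d_r(n)\to\infty$ and $\rho_n\to0$;
- a *limit* if it has a gap and $\|P_n-P\|\to0$ for some projection $P$, necessarily of rank $r$;
- a *factor structure* if, for some $Q$ of rank $r$ independent of $n$, $d_r(\Lambda_n'\Lambda_n)\to\infty$ and $\|\Psi_n\|/d_r(\Lambda_n'\Lambda_n)\to0$.

It is *balanced* if $d_1(n)=O(d_r(n))$, which is automatic for $r=1$.

A factor structure only requires the common component to dominate the idiosyncratic one. It places no restriction on the target.

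## 3. Perturbation results for nested covariance matrices

The first lemma is standard. Its second part is essentially the device by which Forni and Lippi (2001) obtain convergence in the bounded case.

**Lemma 2.** *Let $d_r(A)>0$ and let $Q$ be a projection of rank $r$. Then*
$$d_{r+1}(A)\le\|Q^\perp AQ^\perp\|,\qquad\|P(A)-Q\|^2\le\frac{\|Q^\perp AQ^\perp\|}{d_r(A)}.\tag{1}$$
*If $A\le B$, then*
$$\|P(A)-P(B)\|^2\le\frac{d_{r+1}(B)}{d_r(A)}.\tag{2}$$

**Proof.** The first bound is the Courant–Fischer principle. Projections of equal finite rank satisfy $\|P(A)-Q\|^2=\|Q^\perp P(A)Q^\perp\|$, and $d_r(A)P(A)\le A$. This gives the second bound. Taking $Q=P(B)$ gives (2). □

**Lemma 3.** *A panel with a factor structure has a limit, and $P=Q$. Conversely, suppose that a panel has a limit and take $Q=P$. Then $d_j(\Lambda_n'\Lambda_n)/d_j(n)\to1$ for $j\le r$, and*
$$\|\Psi_n\|^{1/2}\le d_{r+1}(m)^{1/2}+\|P_m-P\|\,d_1(n)^{1/2}\quad\text{for all }m\ge n.\tag{3}$$
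*In particular, a balanced panel with a limit has a factor structure.*

**Proof.** The first claim follows from (1) and $d_r(n)\ge d_r(QK_nQ)$.

For the converse, note that $PK_nP\ge PP_nK_nP_nP$. The $r$-th singular value of $P_nP$ has square $1-\|P_n-P\|^2$. Therefore
$$(1-\|P_n-P\|^2)\,d_j(n)\le d_j(PK_nP)\le d_j(n).$$
Next,
$$\|P^\perp K_n^{1/2}\|\le\|P_m^\perp K_n^{1/2}\|+\|P_m-P\|\,\|K_n^{1/2}\|,$$
and $K_n\le K_m$ gives (3). For the last claim, take $m=n$. □

The bound (2) is useless when $B$ is much larger than $A$. The next lemma shows that, along a segment, the leading eigenspace moves little however long the segment is.

**Lemma 4.** *Let $A,B\ge0$ have finite rank, with $d_r(A)>0$. If $\rho(A+pB)\le\epsilon$ for all $p\in[0,1]$, then*
$$\|P(A)-P(A+B)\|\le2(r+1)^{3/2}\sqrt\epsilon .$$

**Proof.** We may assume $\epsilon<1$ and work in a space of finite dimension larger than $r$. Let $M(p)$ be the restriction of the $r$-th tensor power of $A+pB$ to antisymmetric tensors. Expanding the power gives
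$$M(p)=\sum_{j=0}^rp^jM_j .$$
Each $M_j$ is a compression of a sum of tensor products of $A$ and $B$, so $M_j\ge0$. Also $M_0\ne0$.

In terms of the eigenvalues of $A+pB$, the two largest eigenvalues of $M(p)$ are $d_1\cdots d_r$ and $d_1\cdots d_{r-1}d_{r+1}$. Their ratio is at most $\epsilon$. The leading eigenvector of $M(p)$ is the exterior product of the first $r$ eigenvectors of $A+pB$. Let $\Pi(p)$ be the projection on it.

Let $I_j$ be the set of $p\in[0,1]$ at which $p^j\|M_j\|$ is the largest of the $r+1$ numbers $p^l\|M_l\|$. These sets are closed intervals, possibly empty, and they cover $[0,1]$. On $I_j$ we have
$$p^jM_j\le M(p),\qquad\|M(p)\|\le(r+1)p^j\|M_j\|.$$
Let $\Pi_j$ project on a fixed leading eigenvector of $M_j$. The rank-one case of (2) gives $\|\Pi(p)-\Pi_j\|^2\le(r+1)\epsilon$ on $I_j$. So any two values of $\Pi$ on $I_j$ are within $2\sqrt{(r+1)\epsilon}$ of each other. A chain of at most $r+1$ intersecting intervals joins $0$ to $1$, whence
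$$\|\Pi(0)-\Pi(1)\|\le2(r+1)^{3/2}\sqrt\epsilon .$$

Finally, let $\vartheta_1,\dots,\vartheta_r$ be the principal angles between the ranges of $P(A)$ and $P(A+B)$. Then
$$\|\Pi(0)-\Pi(1)\|^2=1-\prod_l\cos^2\vartheta_l\ \ge\ \max_l\sin^2\vartheta_l=\|P(A)-P(A+B)\|^2.\qquad\square$$

To pass from subsets of predictors to segments, we use the following result.

**Theorem** (Marcus et al., 2015, Theorem 1.4). *Let $v_1,\dots,v_N$ be independent, finitely supported random vectors in a finite-dimensional space. Suppose that $\sum_iE(v_i\otimes v_i)=I$ and $E\|v_i\|^2\le\zeta$ for all $i$. Then $\|\sum_iv_i\otimes v_i\|\le(1+\sqrt\zeta)^2$ with positive probability.*

The block construction below adapts the proof of their Corollary 1.5. The use of this theorem to replace fractional weights by subsets goes back to Akemann and Weaver (2014).

**Lemma 5.** *Let $\mathcal S_0\subset\mathcal S_1$ be finite, with $d_r(K_{\mathcal S_0})>0$, and put $B=K_{\mathcal S_1}-K_{\mathcal S_0}$. Suppose that $\rho(K_{\mathcal S})\le\epsilon\le1$ whenever $\mathcal S_0\subset\mathcal S\subset\mathcal S_1$. Then*
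$$\rho(K_{\mathcal S_0}+pB)\le6\epsilon+\frac{144r^2}{d_r(K_{\mathcal S_0})}\quad\text{for all }p\in[0,1].$$

**Proof.** Work in a space $V$ of finite dimension larger than $r$ which contains the $x_i$, $i\in\mathcal S_1$. For an integer $m\ge1$, set
$$A=K_{\mathcal S_0}+B/m,\qquad\tau=36r^2,\qquad W=(A+\tau I)^{-1/2}.$$

We define vectors in $V^m$, each supported on one of the $m$ blocks. For each $i\in\mathcal S_1\setminus\mathcal S_0$, independently place $Wx_i$ in a uniformly chosen block. In every block, also place the deterministic vectors $Wx_i$, $i\in\mathcal S_0$, and $\tau$ copies of $We$ for each $e$ in an orthonormal basis of $V$.

All these vectors have squared norm at most $1/\tau$, and their expected outer products sum to the identity. The theorem therefore gives a partition $\mathcal B_1,\dots,\mathcal B_m$ of $\mathcal S_1\setminus\mathcal S_0$ such that
$$C_l:=W(K_{\mathcal S_0\cup\mathcal B_l}+\tau I)W\le\Big(1+\frac1{6r}\Big)^2I\le\Big(1+\frac1{2r}\Big)I\quad\text{for all }l.\tag{4}$$

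Let $V_0$ be spanned by the first $r+1$ eigenvectors of $A$, so that $WV_0=V_0$. The $C_l$ average to $I$. Hence the compression of some $C_l$ to $V_0$ has trace at least $r+1$. By (4), the smallest eigenvalue of this compression is at least $r+1-r(1+\frac1{2r})=\frac12$.

For $\mathcal S=\mathcal S_0\cup\mathcal B_l$, this lower bound and (4) give
$$d_{r+1}(K_{\mathcal S})+\tau\ge\tfrac12\big(d_{r+1}(A)+\tau\big),\qquad d_r(K_{\mathcal S})+\tau\le\tfrac32\big(d_r(A)+\tau\big).$$
Since $\rho(K_{\mathcal S})\le\epsilon$, we get $d_{r+1}(A)\le3\epsilon\,d_r(A)+2\tau$. Thus $\rho(A)\le3\epsilon+72r^2/d_r(K_{\mathcal S_0})$.

For $p>0$, take $m=\lceil1/p\rceil$. Then $A\le K_{\mathcal S_0}+pB\le2A$, so $\rho(K_{\mathcal S_0}+pB)\le2\rho(A)$. The case $p=0$ is part of the hypothesis. □

## 4. Existence of the limit for large $n$

We measure the second cluster against the first by means of a positive nondecreasing function $\phi$ on $(0,\infty)$.

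**Assumption 2.** We have $d_r(n)\to\infty$, and $d_{r+1}(n)\le\phi(d_r(n))$ for all large $n$.

Define
$$J(s)=\int_s^\infty\frac{\sqrt{\phi(u)}}{u^{3/2}}\,du .$$

**Proposition 1.** *Under Assumption 2 with $J(1)<\infty$, the panel has a limit, and $\|P_n-P\|\le3J(d_r(n))$ for all large $n$.*

**Proof.** Since $2\sqrt{\phi(s)/s}\le J(s)\to0$, there is a gap.

Fix a large $n$ and put $s=d_r(n)\ge1$ and $u_k=3\cdot2^ks$. Let $n_k$ be the first index $m\ge n$ with $d_r(m)\ge2^ks$. Adding a predictor raises $d_r$ by at most one, so $d_r(n_{k+1})\le u_k$. For $n_k\le m\le n_{k+1}$, (2) gives
$$\|P_m-P_{n_k}\|\le\sqrt{\frac{3\phi(u_k)}{u_k}}\le3\int_{u_k}^{u_{k+1}}\frac{\sqrt{\phi(u)}}{u^{3/2}}\,du,$$
because the integral is at least $(2-\sqrt2)\sqrt{\phi(u_k)/u_k}$. Summing over $k$ gives $\|P_m-P_n\|\le3J(s)$ for all $m\ge n$. So $(P_n)$ is a Cauchy sequence, and the bound follows. □

For constant $\phi$, letting $m\to\infty$ in (3) gives $\|\Psi_n\|\le\sup_md_{r+1}(m)$. This is the Chamberlain–Rothschild theorem. We now show that the integral condition cannot be relaxed.

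**Proposition 2.** *If $J(1)=\infty$, there is a panel with a gap which satisfies Assumption 2, $\Sigma_{XX}\ge I/2$ and $d_j(n)\sim n/(2r)$ for $j\le r$, and for which*
$$\|P_ny\|\to0\quad\text{for every }y .$$
*This panel has no factor structure, for any number of factors.*

**Proof.** We let the leading directions drift slowly through infinitely many orthogonal variables.

*The speed of the drift.* Put $\sigma_0=0$, $\sigma_k=\sqrt{\phi(2^{k-2})}$ and $c_k=2^{-k/2}(\sigma_k-\sigma_{k-1})$ for $k\ge1$. Divergence of $J$ implies $\sum_k2^{-k/2}\sigma_k=\infty$. Hence $\sigma_k\to\infty$ and, after exchanging the order of summation, $\sum_kc_k=\infty$. Set
$$\bar c_k=\min(c_k,1),\qquad\epsilon_k=\frac{\bar c_k}{1+\bar c_1+\dots+\bar c_k},\qquad\theta_k=\epsilon_1+\dots+\epsilon_k,\qquad\theta_0=0 .$$
By the Abel–Dini theorem on divergent series, $\theta_k\to\infty$. The denominator of $\epsilon_k$ diverges, so
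$$q_k:=\sum_{l=1}^k2^{l/2}\epsilon_l=o\big(\min(\sigma_k,2^{k/2})\big).\tag{5}$$

*The panel.* Take orthonormal variables $e_{j,l}$ ($1\le j\le r$, $l\ge0$) and $\varepsilon_i$ ($i\ge1$). Define
$$\gamma_j(l\pi/2+u)=e_{j,l}\cos u+e_{j,l+1}\sin u,\qquad0\le u\le\pi/2 .$$
Each $\gamma_j$ is a 1-Lipschitz curve of unit vectors which tends weakly to zero. For $i=(m-1)r+j$ with $1\le j\le r$ and $2^k\le m<2^{k+1}$, let
$$x_i=(\gamma_j(\theta_k)+\varepsilon_i)/\sqrt2 .$$
Then $\Sigma_{XX}\ge I/2$.

*The spectrum.* Given $n$, let $m=\lceil n/r\rceil$ and $k=\lfloor\log_2m\rfloor$. Form $Z_n^0$ from $Z_n$ by deleting the $\varepsilon_i$ and replacing every angle by $\theta_k$. This operator has rank $r$, and its nonzero squared singular values are $m/2$ or $(m-1)/2$. By Minkowski's inequality,
$$\|Z_n-Z_n^0\|\le1+\Big(r\sum_{l=0}^{k-1}2^l(\theta_k-\theta_l)^2\Big)^{1/2}\le1+\sqrt r\,q_k .$$
By (5), $d_j(n)\sim n/(2r)$ for $j\le r$. In particular $d_r(n)\ge2^{k-2}$ for large $n$, so that $\sigma_k^2\le\phi(d_r(n))$.

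Let $Q_n$ project on $\gamma_1(\theta_k),\dots,\gamma_r(\theta_k)$. Then
$$\|Q_n^\perp K_nQ_n^\perp\|\le(1+\sqrt r\,q_k)^2=o\big(\min(\sigma_k^2,n)\big).$$
So (1) yields Assumption 2, the gap, and $\|P_n-Q_n\|\to0$. Since $Q_ny\to0$, we get $P_ny\to0$.

*Absence of factors.* Suppose that some $Q$, of any finite positive rank, gave a factor structure. By Lemma 3 for that rank, a leading unit eigenvector $v_n$ of $K_n$ would satisfy $\|Qv_n\|\to1$. But $\|Qv_n\|\le\|P_nQ\|\to0$. □

In the opposite direction, a spectrum with a gap never excludes a limit. The sign changes used below are a real analogue of the Gelfand–Zeitlin action, which preserves the spectra of all leading submatrices (Kostant and Wallach, 2006).

**Proposition 3.** *For every panel with a gap, there is a panel $(\tilde x_i)$ with a limit such that, for every $n$, the first $n$ series of the two panels span the same space and have the same covariance eigenvalues.*

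**Proof.** We first show that the steps $\Delta_n=P_{n+1}-P_n$ are square summable. Choose $n_0$ such that $d_r(n)\ge1$ and $d_{r+1}(n+1)\le d_r(n)/2$ for $n\ge n_0$.

Let $v_1,\dots,v_r$ be the leading unit eigenvectors of $K_n$, let $D$ be the diagonal matrix of their eigenvalues, and put $z_j=\langle x_{n+1},v_j\rangle$. The identity
$$(K_{n+1}-d_j(n)I)P_{n+1}^\perp v_j=z_jP_{n+1}^\perp x_{n+1}$$
gives $\|P_{n+1}^\perp v_j\|\le2|z_j|/d_j(n)$. By the Sherman–Morrison formula and $z'D^{-1}z\le1$,
$$\|\Delta_n\|_F^2=2\sum_{j\le r}\|P_{n+1}^\perp v_j\|^2\le8z'D^{-2}z\le16\big[\operatorname{tr}D^{-1}-\operatorname{tr}(D+zz')^{-1}\big].$$
As $D+zz'$ is a compression of $K_{n+1}$, the bracket is at most $\sum_{j\le r}\big(d_j(n)^{-1}-d_j(n+1)^{-1}\big)$. This telescopes, so $\sum_{n\ge n_0}\|\Delta_n\|_F^2<\infty$.

We now randomize the directions of the steps. The reflection $R_n=2P_n-I$ commutes with $K_n$. Take independent fair coins $\omega_n\in\{0,1\}$ on an auxiliary probability space, and set
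$$U_n=I\ \ (n\le n_0),\qquad U_{n+1}=U_nR_n^{\omega_n}\ \ (n\ge n_0),\qquad\tilde x_n=U_nx_n .$$
Each $\tilde x_n$ has unit variance, and $\tilde K_n=U_nK_nU_n^*$ by induction. Moreover, $U_n$ preserves the span of $x_1,\dots,x_n$. So the eigenvalues and the spans agree.

For $n\ge n_0$,
$$\tilde P_{n+1}-\tilde P_n=U_nR_n^{\omega_n}\Delta_nR_n^{\omega_n}U_n^*,$$
which has Frobenius norm $\|\Delta_n\|_F$. Since $P_n$ and $P_{n+1}$ are projections,
$$\tfrac12(\Delta_n+R_n\Delta_nR_n)=P_n\Delta_nP_n+P_n^\perp\Delta_nP_n^\perp=-R_n\Delta_n^2 .$$
The conditional mean of the increment, given the earlier coins, therefore has Frobenius norm at most $\|\Delta_n\|_F^2$.

Thus $\tilde P_n$ is the sum of an absolutely convergent series and an $L^2$-bounded martingale in the Hilbert space of Hilbert–Schmidt operators. It converges almost surely. Fix an outcome of the coins for which it converges. □

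Together with Lemma 3, the three propositions give our first main result.

**Theorem 1.** *For every $r\ge1$ and every positive nondecreasing $\phi$, the following are equivalent:*

*(i) $J(1)<\infty$;*

*(ii) every panel satisfying Assumption 2 has a limit;*

*(iii) every balanced panel satisfying Assumption 2 has a factor structure.*

*If they fail, there are two balanced panels satisfying Assumption 2, with the same eigenvalues and the same span for every $n$, of which exactly one has a factor structure.*

**Proof.** Proposition 1 shows that (i) implies (ii), Lemma 3 that (ii) implies (iii), and Proposition 2 that (iii) implies (i). For the last claim, apply Proposition 3 and Lemma 3 to the panel of Proposition 2. □

For instance, when $d_r(n)=\Theta(n)$, the bound $d_{r+1}(n)=O(n/(\log n)^c)$ guarantees a factor structure if and only if $c>2$.

## 5. Rescaling and reordering of the predictors

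By Theorem 1, no condition on the numbers $d_j(n)$ can characterize the panels with a factor structure. For balanced panels, a characterization becomes possible once the predictors may be rescaled. Put
$$\rho_n^*=\sup_{m\ge n}\ \sup_{0\le p\le1}\ \rho\big(K_n+p(K_m-K_n)\big).$$
The ratio on the right is that of the covariance matrix of $(x_1,\dots,x_n,\sqrt p\,x_{n+1},\dots,\sqrt p\,x_m)$.

**Theorem 2.** *Let $d_r(n)\to\infty$. A factor structure implies $\rho_n^*\to0$. In turn, $\rho_n^*\to0$ implies that the panel has a limit, with*
$$\|P_n-P\|\le2(r+1)^{3/2}\sqrt{\rho_n^*}.$$
*For balanced panels, the three properties are equivalent.*

**Proof.** Let $A=(1-p)K_n+pK_m$. Under a factor structure, compressing $A$ to the ranges of $Q^\perp$ and $Q$ gives
$$\rho(A)\le\frac{(1-p)\|\Psi_n\|+p\|\Psi_m\|}{(1-p)d_r(\Lambda_n'\Lambda_n)+p\,d_r(\Lambda_m'\Lambda_m)}\le\sup_{l\ge n}\frac{\|\Psi_l\|}{d_r(\Lambda_l'\Lambda_l)}\to0 .$$
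If $\rho_n^*\to0$, then $\rho_n\to0$, and Lemma 4 bounds $\|P_m-P_n\|$ for all $m\ge n$. Lemma 3 closes the circle in the balanced case. □

The next result involves only the standardized predictors and requires no rate.

**Theorem 3.** *A panel has a gap in every ordering of its series if and only if it has a limit in every ordering. The limit is then the same for all orderings. For $r=1$, these properties are also equivalent to a factor structure in every ordering.*

**Proof.** A limit includes a gap by definition. Conversely, suppose that every ordering has a gap, and let
$$\bar\rho_n=\sup\{\rho(K_{\mathcal S}):\ \mathcal S\text{ finite},\ \mathcal S\supset\{1,\dots,n\}\}.$$
This sequence is nonincreasing, and we claim that it tends to zero. Otherwise, for some $\epsilon>0$, we could choose finite sets with $\rho(K_{\mathcal S_k})>\epsilon$ and $\mathcal S_{k+1}\supset\{1,\dots,1+\max\mathcal S_k\}$. Listing $\mathcal S_1$, then $\mathcal S_2\setminus\mathcal S_1$, and so on, would give an ordering without a gap.

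For large $n$ and every finite $\mathcal S\supset\{1,\dots,n\}$, Lemmas 5 and 4 now give
$$\|P(K_{\mathcal S})-P_n\|\le2(r+1)^{3/2}\Big(6\bar\rho_n+\frac{144r^2}{d_r(n)}\Big)^{1/2}.\tag{6}$$
The right side tends to zero, so $P_n$ converges to some $P$. In any other ordering, the initial segments eventually contain $\{1,\dots,n\}$. Hence (6) gives the same limit. The statement for $r=1$ follows from Lemma 3. □

Theorem 3 covers panels beyond the reach of Proposition 1. Let $r=1$ and $x_i=((-1)^if+\zeta_i)/\sqrt2$, where $f$ has unit variance and is orthogonal to the $\zeta_i$. Let $E(\zeta_i\zeta_j)=c(|i-j|)$ with $c(k)=1/\log(e+k)$. This is a covariance function, since it is convex and decreases to zero.

Any $n$ of these series have $d_1\ge n/2$ and $d_2\le\sum_{k<n}c(k)=o(n)$, so every ordering has a gap. In the natural order with $n$ even, the constant and the alternating weight vectors are orthogonal and give uncorrelated combinations. They show that $d_2(n)\ge nc(n)/2$, which rules out Assumption 2 with finite $J$.

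## 6. Factor representation under power growth rates

We turn to Assumption 5 of De Mol et al. (2024), whose cluster size $n_1$ is our $r$.

**Assumption 3.** For some $0\le\delta<\alpha\le1$,
$$d_1(n)=\Theta(n),\qquad d_r(n)=\Theta(n^{1-\delta}),\qquad d_{r+1}(n)=\Theta(n^{1-\alpha}).$$

We write $a=1-\delta$, $b=1-\alpha$ and $\kappa=b/a<1$. The matrices $\Lambda_n$ and $\Psi_n$ refer to $Q=P$, which by Lemma 3 is the only candidate for a factor structure.

**Proposition 4.** *Under Assumption 3, the panel has a limit, and*
$$\|P_n-P\|=O\big(n^{(\delta-\alpha)/2}\big),\qquad\|\Psi_n\|=O\big(n^{(1-\alpha)/(1-\delta)}\big).$$

**Proof.** Apply Proposition 1 with $\phi(u)=Cu^\kappa$. Then use (3) with $m=\lceil n^{1/a}\rceil$. Both terms on its right side are $O(n^{\kappa/2})$. □

One might expect $\|\Psi_n\|$ to have the smaller order $n^{1-\alpha}$ of the second cluster. This is true if the intermediate eigenvalues also follow power laws.

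**Proposition 5.** *Suppose, in addition to Assumption 3, that $d_j(n)=\Theta(n^{a_j})$ for every $j\le r$. Then $\|\Psi_n\|=\Theta(n^{1-\alpha})$. Moreover, with $B_n=\operatorname{diag}(n^{a_1/2},\dots,n^{a_r/2})$, the factors can be chosen so that the eigenvalues of $B_n^{-1}\Lambda_n'\Lambda_nB_n^{-1}$ are $\Theta(1)$.*

**Proof.** Put $a_{r+1}=b$, and call $j\le r$ a break if $a_j>a_{j+1}$. Let $v_j(n)$ be orthonormal eigenvectors of $K_n$, and let $P_{n,j}$ project on the first $j$ of them. We claim that
$$\|P^\perp v_j(n)\|=O(n^{(b-a_j)/2})\quad\text{for }j\le r.\tag{7}$$

We use downward induction over the breaks. Let $j$ be a break, and assume (7) for the indices $l$ with $j<l\le r$. Put $g(n)=\|P^\perp P_{n,j}\|$, which tends to zero by Proposition 4. Between $P^\perp$ and $P_{n,j}$, insert
$$I=P_{2n,j}+\sum_{j<l\le r}v_l(2n)\otimes v_l(2n)+P_{2n}^\perp .$$
Since $d_j(n)P_{n,j}\le K_{2n}$, we obtain
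$$g(n)\le g(2n)+\sum_{j<l\le r}\|P^\perp v_l(2n)\|\sqrt{\frac{d_l(2n)}{d_j(n)}}+\sqrt{\frac{d_{r+1}(2n)}{d_j(n)}}=g(2n)+O(n^{(b-a_j)/2}).$$
Iteration gives $g(n)=O(n^{(b-a_j)/2})$. This proves (7) for all indices with exponent $a_j$.

By (1) and (7),
$$d_{r+1}(n)\le\|\Psi_n\|\le d_{r+1}(n)+\sum_{j\le r}d_j(n)\|P^\perp v_j(n)\|^2=O(n^b).$$

The same argument applies with any break $j$ in place of $r$. It gives nested limits $P_{\infty,j}$ with $\|P_{\infty,j}^\perp K_nP_{\infty,j}^\perp\|=O(n^{a_{j+1}})$. In an orthonormal basis adapted to these subspaces, the $l$-th diagonal entry of $\Lambda_n'\Lambda_n$ is $O(n^{a_l})$. Thus $B_n^{-1}\Lambda_n'\Lambda_nB_n^{-1}$ has bounded trace. Its determinant is $\Theta(1)$ by Lemma 3, which proves the last claim. □

Apart from convergence of the normalized matrix, this is the heterogeneous scaling of the loadings assumed by Bai and Ng (2023). Here it is deduced from the eigenvalues of the predictors. Without the intermediate power laws, however, the exponent for $\|\Psi_n\|$ in Proposition 4 is sharp.

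**Proposition 6.** *Let $r\ge3$ and $0<\delta<\alpha<1$. There is a panel satisfying Assumption 3 and $\Sigma_{XX}\ge I/2$ for which*
$$\limsup_{n\to\infty}\ \|\Psi_n\|/n^{(1-\alpha)/(1-\delta)}>0 .$$
*In this panel, $d_{j+1}(n)/d_j(n)$ does not tend to zero for any $j\ne r$.*

**Proof.** The panel will contain rare, large batches of series which are slightly contaminated versions of a weak factor.

*The construction.* Take orthonormal variables $f_1,\dots,f_r,g,e_1,e_2,\dots$. Choose integers $N_k$ with $N_1\ge2$ and $N_{k+1}\ge2M_k$, where $M_k=N_k^{1/a}$. Let
$$w_k=f_2\cos\theta_k+g\sin\theta_k,\qquad\sin^2\theta_k=N_k^{\kappa-1},\qquad0<\theta_k<\pi/2 .$$
We place copies of these variables at positions on the half-line:

- $f_1$ at each position $m=1,2,\dots$;
- each of $f_2,\dots,f_r$ at each position $m^{1/a}$;
- $e_l$ at each position $(2^lm)^{1/b}$;
- $w_k$ at the positions $N_k+1,\dots,2N_k$.

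List the copies as $z_1,z_2,\dots$ by increasing position. The number $n(\tau)$ of copies at positions up to $\tau$ lies between $\lfloor\tau\rfloor$ and $(r+2)\tau$.

*The spectrum.* The operator $\sum_{i\le n(\tau)}z_i\otimes z_i$ is block diagonal. Its eigenvalues are $\lfloor\tau\rfloor$, the value $\lfloor\tau^a\rfloor$ repeated $r-2$ times, the numbers $\lfloor2^{-l}\tau^b\rfloor$, and two eigenvalues $\mu_1\ge\mu_2$ in the plane of $f_2$ and $g$. We have $\lfloor\tau^a\rfloor\le\mu_1\le2\tau$, and we claim that $\mu_2=O(\tau^b)$.

Note that $\sum_{l\le k}N_l^\kappa=O(N_k^\kappa)=O(M_k^b)$. For $M_k\le\tau\le N_{k+1}$, the Rayleigh quotient of $g$ gives
$$\mu_2\le\sum_{l\le k}N_l^\kappa=O(\tau^b).$$
For $N_k\le\tau\le M_k$, use the unit vector of the plane orthogonal to $w_k$. Since $\theta_l>\theta_k$ for $l<k$,
$$\mu_2\le\tau^aN_k^{\kappa-1}+\sum_{l<k}N_l\sin^2(\theta_l-\theta_k)\le\tau^b+\sum_{l<k}N_l^\kappa=O(\tau^b),$$
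where we used $\tau^a\le N_k$ and $M_{k-1}\le\tau$.

As $r\ge3$, the first eigenvalue is $\Theta(\tau)$ and the $r$-th is $\Theta(\tau^a)$. For each fixed $j>r$, the $j$-th is $\Theta(\tau^b)$. Eigenvalues increase with the number of series, and $n(\tau)=\Theta(\tau)$. Hence the same orders hold in $n$, for all large $n$.

Now set $x_i=(z_i+\varepsilon_i)/\sqrt2$, with new orthonormal variables $\varepsilon_i$. Each covariance eigenvalue $d$ becomes $(d+1)/2$, so Assumption 3 holds and $\Sigma_{XX}\ge I/2$.

*The idiosyncratic component.* Let $Q$ project on $f_1,\dots,f_r$. At $n=n(M_k)$ we have $\|Q^\perp K_nQ^\perp\|=O(n^b)$. By (1), $P_n\to Q$ along this subsequence, so $P=Q$. At $n=n(2N_k)=\Theta(N_k)$,
$$\|\Psi_n\|\ge\langle g,K_ng\rangle\ge N_k^\kappa/2 .$$

*The other ratios.* At $n(2N_k)$ we have $\mu_1\ge N_k$, so $d_1$ and $d_2$ are of the same order. At $n(M_k)$ we have $\mu_1=O(M_k^a)$, so $d_2,\dots,d_r$ are of the same order. For $j>r$, both $d_j$ and $d_{j+1}$ are $\Theta(n^b)$. □

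**Theorem 4.** *Assumption 3 always implies that the panel has a limit. It implies a factor structure for every panel if and only if*
$$r\le2\qquad\text{or}\qquad1-\alpha<(1-\delta)^2 .$$
*Otherwise, some panel satisfying it has no factor structure for any number of factors.*

**Proof.** The limit exists by Proposition 4, and $d_r(\Lambda_n'\Lambda_n)=\Theta(n^a)$ by Lemma 3. If $r\le2$, Proposition 5 applies. If $b<a^2$, then $\kappa<a$ and Proposition 4 suffices.

In the remaining case, $r\ge3$ and $a^2\le b<a$, so that $0<b<a<1$ and $\kappa\ge a$. The panel of Proposition 6 then violates $\|\Psi_n\|=o(n^a)$ for the only possible $Q$ of rank $r$. It has no gap at any other rank, so Lemma 3 excludes every other number of factors. □

For example, with $d_r(n)$ of order $n^{0.5}$ and $d_{r+1}(n)$ of order $n^{0.3}$, the largest idiosyncratic eigenvalue can reach the order $n^{0.6}$.

## 7. Consistency for large $n$ and $T$

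It remains to transfer these results to estimated forecasts. Let $S_{XX}$ and $S_{Xy}$ be the sample covariances from $T$ observations. The ridge estimator is $\hat\beta_\lambda=(S_{XX}+\lambda I)^{-1}S_{Xy}$, and $\hat\beta_{PC}$ is the coefficient vector from regression on the first $r$ sample principal components. We use the sampling assumption of De Mol et al. (2024).

**Assumption 4.** The entries of $\sqrt T(S_{XX}-\Sigma_{XX})$ and $\sqrt T(S_{Xy}-\Sigma_{Xy})$ have uniformly bounded second moments.

The next proposition is a variant of their Propositions 2 and 5, and we do not claim that its rates are optimal. Our penalty differs from their $n/\sqrt T$ because, for an arbitrary target, Lemma 1 requires it to dominate $d_{r+1}(n)$ even when $T$ is very large.

**Proposition 7.** *Let the panel have a gap and satisfy Assumption 4. Let $n,T\to\infty$ with $\eta:=(n/d_r(n))^{3/2}T^{-1/2}\to0$. Put $\ell=\sqrt{\rho_n}+\sqrt\eta$ and $\lambda=\ell\,d_r(n)$. Then*
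$$X_t'\hat\beta_\lambda-P_ny=O_p(\ell),\qquad X_t'\hat\beta_{PC}-P_ny=O_p(\eta).$$

**Proof.** Write $d=d_r(n)\le n$, $\Delta=S_{XX}-\Sigma_{XX}$ and $e=S_{Xy}-\Sigma_{Xy}$. Markov's inequality gives
$$\|\Delta\|_F=O_p(n/\sqrt T),\qquad\|e\|=O_p(\sqrt{n/T}),\qquad\|X_t\|=O_p(\sqrt n).$$
Also $\Sigma_{Xy}=\Sigma_{XX}^{1/2}c$ for some $c$ with $\|c\|\le1$.

Since $\lambda\ge d\sqrt{\rho_n}$, we have $\|\beta_\lambda\|\le\max_j\sqrt{d_j(n)}/(d_j(n)+\lambda)\le d^{-1/2}$. The identity
$$\hat\beta_\lambda-\beta_\lambda=(S_{XX}+\lambda I)^{-1}(e-\Delta\beta_\lambda)$$
then gives $X_t'(\hat\beta_\lambda-\beta_\lambda)=O_p(\eta/\ell)=O_p(\ell)$. By Lemma 1, $X_t'\beta_\lambda-P_ny$ has standard deviation at most $\ell$.

For PC, note that $\|\Delta\|=o_p(d)$. With probability tending to one, the first $r$ eigenvalues of both $S_{XX}$ and $\Sigma_{XX}$ are at least $3d/4$, and the others are at most $d/4$. On this event, let $\psi(u)=1/u$ for $u>d/2$ and $\psi(u)=0$ otherwise. Then
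$$\hat\beta_{PC}-\beta_1=\psi(S_{XX})e+\big(\psi(S_{XX})-\psi(\Sigma_{XX})\big)\Sigma_{XX}^{1/2}c .$$
Let $(u,\hat v)$ and $(z,v)$ be eigenpairs of $S_{XX}$ and $\Sigma_{XX}$. The corresponding entry of the matrix multiplying $c$ is $(\psi(u)-\psi(z))\sqrt z\,\hat v'v$, while $\hat v'\Delta v=(u-z)\hat v'v$. Checking the four possible assignments of $u$ and $z$ to the clusters gives
$$|\psi(u)-\psi(z)|\sqrt z\le3d^{-3/2}|u-z| .$$
Hence $\|\hat\beta_{PC}-\beta_1\|\le2\|e\|/d+3d^{-3/2}\|\Delta\|_F$. Multiplication by $\|X_t\|$ gives $O_p(\eta)$. □

Under these conditions, whenever the panel has a limit, both estimated forecasts converge in probability to the fixed variable $Py$.

For the two Gaussian panels of Theorem 1, $\eta=\Theta(T^{-1/2})$ along every path. Let the target $y_{t+h}$ be the date-$t$ value of a factor of the panel that has a factor structure. Assumption 4 holds for both panels, since the observations are Gaussian and independent over $t$. From one panel, the PC forecast and the ridge forecast tuned as above converge to the target itself. From the other, they converge to zero.

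## 8. Conclusions

Agreement between ridge and PC regression is a property of each cross-section taken separately, whereas a factor structure links cross-sections of different sizes. The paper identifies when the first yields the second. Along one ordering of the predictors, an eigenvalue bound guarantees a limit exactly under an integral condition, with threshold $n/(\log n)^2$ for strong leading eigenvalues. If the gap holds in every ordering, a limit exists without any rate. For balanced panels a limit is the same as a factor structure. Under unequal power rates, the two notions separate exactly when there are at least three leading eigenvalues and $1-\alpha\ge(1-\delta)^2$.
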